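# Double/Debiased Machine Learning under Misspecification: A Universal Barrier and a Way Around It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A misspecified parametric model still has a pseudo-true parameter that admits root-$N$ inference. We show that this guarantee fails for machine learning (ML), for every nuisance class of polynomial entropy. If the class has entropy of order $\epsilon^{-\gamma}$, then no estimator of the best-fitting partially linear coefficient converges uniformly faster than $N^{-2/(4+\gamma)}$. The same holds for the probability limit of the double/debiased ML (DML) estimator, whether or not the class is convex. The bound applies however smooth the class is, with a known propensity score and vanishing misspecification. It is attained for Sobolev balls. For Hölder balls, which have the same entropy, no estimator improves on the exponent of naive least squares. We then show how to recover the classical guarantee. Replacing the derivative in the concentrating-out construction by a finite difference gives the usual DML score with coupled nuisance fits. Its target equals the true parameter under correct specification. For convex classes that can be fitted faster than $N^{-1/4}$, its confidence intervals are uniformly valid with no assumption on the form of the regression function or the propensity score. We determine the smallest admissible step and treat the average treatment effect in the same way.

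## 1. Introduction and Motivation

### 1.1. Motivation

The DML theory of Chernozhukov et al. (2018), hereafter CCDDHNR, gives root-$N$ inference when ML estimators converge quickly to the true nuisance functions. Classical econometrics does not need its models to be right. By Huber (1967) and White (1982), a misspecified parametric fit converges at rate $N^{-1/2}$ to a pseudo-true value, and sandwich intervals cover that value. We ask whether DML has such a guarantee.

**Example 1.1 (Best Partially Linear Fit).** Let $Y$ be an outcome, $D$ a treatment and $X$ a vector of controls. Given a convex class $\mathcal G$, such as a norm ball, define
$$
R(\theta)=\min_{g\in\mathcal G}\mathrm E\{Y-D\theta-g(X)\}^2,\qquad \theta^{\rm LS}=\arg\min_\theta R(\theta). \tag{1.1}
$$
If $\mathrm E[Y\mid D,X]=D\theta_0+g_0(X)$ with $g_0\in\mathcal G$, then $\theta^{\rm LS}=\theta_0$. Otherwise it is the pseudo-true coefficient. ∎

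**Why Concentrating Out Is Not Enough.** Lemma 2.5 of CCDDHNR obtains a Neyman orthogonal score by differentiating a criterion from which a nuisance in a convex set has been concentrated out. Their Remark 2.5 applies this to a misspecified linear space. One might therefore expect root-$N$ inference on $\theta^{\rm LS}$ whenever $\mathcal G$ can be fitted at rate $o(N^{-1/4})$.

The argument needs the derivative of the criterion in $g$ to vanish at the optimum. In a linear space it does. In a norm ball it satisfies only an inequality. If $\mathcal G-\mathcal G$ has dense span, it vanishes only when $\mathrm E[Y-D\theta\mid X]\in\mathcal G$. So for a flexible class the argument applies only under correct specification. The question is whether some other correction works.

**A Barrier for Every Class.** Our main result, Theorem 3.1, says that none does. Entropy of order $\epsilon^{-\gamma}$, for any $\gamma>0$, forces an error of order $N^{-2/(4+\gamma)}$. This is polynomially larger than $N^{-1/2}$ even for very small Donsker classes. The same barrier applies to the quantity that DML itself estimates when its learners are misspecified.

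How much debiasing can achieve depends on the shape of the class. For smoothness $s>p/2$ in dimension $p$, with the law of $(D,X)$ known, Theorems 3.1 and 3.2 give the following rates.

| Class | Rate of least squares | Minimax rate for $\theta^{\rm LS}$ |
|---|---|---|
| Sobolev ball | $N^{-s/(2s+p)}$ | $N^{-2s/(4s+p)}$ |
| Hölder ball | $N^{-s/(2s+p)}$ | $N^{-s/(2s+p)+o(1)}$ |

**Restoring Root-$N$ Inference by a Finite Difference.** The error in estimating a *value* of $R$ is governed by excess risk, even when the constraint binds. This suggests replacing the equation $R'(\theta)=0$ by
$$
R(\theta_h-h)=R(\theta_h+h) \tag{1.2}
$$
for a step $h>0$. The resulting score is the usual DML score, with the two nuisances obtained from the sum and the difference of two fits. Theorems 4.1 and 4.2 give uniformly valid root-$N$ inference on $\theta_h$ under arbitrary misspecification.

### 1.2. Literature Overview

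Newey (1994), Ai and Chen (2007) and Ichimura and Lee (2010) obtain root-$N$ limits in misspecified semiparametric models under differentiability or interiority conditions. Theorem 3.1 shows that such conclusions cannot hold uniformly once a nonparametric constraint may bind. Hirano and Porter (2012) and Fang and Santos (2019) study nondifferentiable parameters for which regularity is lost but the root-$N$ rate survives. Here the rate is lost.

The sharpest recent results for DML concern the true coefficient. Balakrishnan et al. (2023) introduced structure-agnostic lower bounds. Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) determine how approximation and stochastic errors enter the risk in the worst case over learner classes. Our bound concerns the pseudo-true coefficient and holds for each class separately. It also holds with a known propensity score, where the true coefficient is easy to estimate.

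Vermeulen and Vansteelandt (2015) and Tan (2020) couple nuisance fits so that orthogonality survives misspecification of generalized linear models. Van der Laan et al. (2024) allow one of two ML fits to be inconsistent. Vansteelandt and Dukes (2022) define model-free targets, with inference that relies on accurate learning of the true nuisances. Section 4 allows both fits to be inconsistent and the constraints to bind.

Slow rates are known for particular nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011), and our Hölder bound uses their moment-matching method. For smoothness classes, $N^{-2/(4+\gamma)}$ is the signal detection rate, and we use the associated second-moment calculation (Ingster and Suslina, 2003). Jia and Polyanskiy (2025) relate detection to estimation for orthosymmetric convex sets. To handle arbitrary classes we use an exponential tilt, in the spirit of Eldan (2018), and a symmetry argument related to tracing attacks (Dwork et al., 2015).

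Our positive result builds on the insensitivity of optimal values to the optimizer, as used by Williamson et al. (2023). Murphy and van der Vaart (1999) use finite differences of a profile likelihood to estimate information.

**Plan of the Paper.** Section 2 defines the targets and Section 3 gives the limits to debiasing. Sections 4 and 5 develop inference in the partially linear and interactive models. Proofs are in the Appendix.

**Notation.** The law of $X$ is $Q$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product, and $\|\cdot\|_1$ for the $L^1$ norm. For convex $\mathcal G$, $\Pi$ is the $L^2(Q)$ projection onto $\mathcal G$. Sample averages are $\mathbb E_N$. Constants $c,C>0$ do not depend on $N$ or on the law $P$, and stochastic orders are uniform in $P$. Empirical minima are assumed to be attained. Finally,
$$
\varepsilon_N=N^{-1/(2+\gamma)},\qquad \rho_N=N^{-2/(4+\gamma)}.
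$$

## 2. Pseudo-True Parameters

We observe $N$ independent copies of $W=(Y,D,X)$. Fix $B\ge2$. Let $\mathcal P$ contain all laws with
$$
X\sim Q,\qquad |Y|\le B,\qquad D\in\{0,1\},\qquad 1/4\le m_0(X):=\mathrm E[D\mid X]\le3/4.
$$
Let $\mathcal P(m)$ contain those with $m_0=m$. Put $V=D-m_0(X)$ and $\ell_0(X)=\mathrm E[Y\mid X]$, and define
$$
\theta_0=\mathrm E[VY]/\mathrm E[V^2],\qquad g_0=\ell_0-\theta_0m_0 .
$$
These are the usual parameters when the partially linear model holds. Throughout, $\mathcal G$ is a closed subset of $L^2(Q)$ whose members are bounded by one. Let $\mathsf H_r(\epsilon)$ be the logarithm of its covering number by $L^r(Q)$ balls of radius $\epsilon$ centered in $\mathcal G$.

**Assumption 2.1 (Polynomial Entropy).** For some $a,\gamma>0$ and all small $\epsilon$,
$$
a\epsilon^{-\gamma}\le \mathsf H_1(\epsilon)\le \mathsf H_2(\epsilon)\le a^{-1}\epsilon^{-\gamma}.
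$$

For uniform $Q$, this holds with $\gamma=p/s$ for Hölder balls and for Sobolev balls with $s>p/2$ (Edmunds and Triebel, 1996). It holds with $\gamma=1$ for bounded monotone functions on an interval. It also holds for any set lying between two classes that satisfy it with the same exponent.

Besides $\theta^{\rm LS}$, we consider the limit of DML. If the learners for $\ell_0$ and $m_0$ converge to $\ell^*$ and $m^*$, then the partialling-out estimator of CCDDHNR converges to
$$
\theta^{\rm DML}=\frac{\mathrm E[\{Y-\ell^*(X)\}\{D-m^*(X)\}]}{\mathrm E\{D-m^*(X)\}^2}.
$$

**Assumption 2.2 (Limits of the Learners).**

(a) The function $\ell^*\in\mathcal G$ depends only on the law of $(X,Y)$. For a constant $\kappa$, it satisfies $\|\ell^*-g\|\le\kappa\|\ell_0-g\|$ for all $g\in\mathcal G$.

(b) The function $m^*$ depends only on the law of $(X,D)$. It belongs to a fixed class of $[0,1]$-valued functions that is totally bounded in $L^2(Q)$.

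Part (a) follows from any oracle inequality $\|\ell^*-\ell_0\|\le C\operatorname{dist}(\ell_0,\mathcal G)$. It requires neither convexity nor exact minimization.

For upper bounds on least squares we use the following condition.

**Assumption 2.3 (Convex Class with Small Brackets).** The class $\mathcal G$ is convex, and its $L^2(Q)$ bracketing entropy is at most $C\epsilon^{-\gamma}$ with $0<\gamma<2$.

**Definition 2.1.** A sequence $r_N$ is a *lower rate* for a parameter $\vartheta$ on models $\mathcal P_N$ if, for some $c>0$ and all large $N$,
$$
\inf_{\hat\theta}\sup_{P\in\mathcal P_N}\mathrm P_P\big(|\hat\theta-\vartheta(P)|\ge c\,r_N\big)\ge c .
$$
The infimum is over all estimators.

## 3. Limits to Debiasing

### 3.1. A Lower Bound for Every Class

**Theorem 3.1 (Universal Barrier).** *Suppose Assumption 2.1 holds. Let $\vartheta=\theta^{\rm LS}$ with $\mathcal G$ convex, or let $\vartheta=\theta^{\rm DML}$ under Assumption 2.2. If $B$ exceeds a constant depending only on $(a,\gamma,\kappa)$, then there are propensity scores $m_N$ such that*
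$$
\rho_N=N^{-2/(4+\gamma)}
$$
*is a lower rate for $\vartheta$ on $\mathcal P(m_N)$. This remains true if we keep only the laws under which $Y$ and $D$ are independent given $X$ and $\operatorname{dist}(\ell_0,\mathcal G)\le C\rho_N$.*

Since $\sqrt N\rho_N\to\infty$, neither parameter has a uniformly root-$N$ consistent estimator. No choice of score, additional nuisance parameter or sample-splitting scheme changes this.

**Remark 3.1 (The Pseudo-True Value Can Be Harder Than the Truth).** On $\mathcal P(m_N)$ the variable $V$ is observed, so $\theta_0$ is estimable at rate $N^{-1/2}$. The difficulty is created by the restriction to $\mathcal G$. Removing all restrictions does not help when $m_0$ is unknown, because $\theta_0$ is then not uniformly estimable with continuous controls (cf. Robins and Ritov, 1997).

The idea of the proof is as follows. We draw nearby functions $f_1,\dots,f_L\in\mathcal G$ from a distribution whose fluctuations the sample cannot detect. If the regression function is $f_1$, the learner's limit reproduces it. We then add the centered fluctuations of $f_2,\dots,f_L$. The data look the same, but the regression function is now symmetric in all $L$ draws. The class is too small to follow all of them, so by symmetry the limit no longer follows $f_1$.

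### 3.2. How Much Debiasing Can Achieve

Let $Q$ be uniform on $[0,1]^p$, let $s>p/2$, and put $\gamma=p/s$.

The *Sobolev ball* consists of the periodic functions whose Fourier coefficients satisfy $\sum_\nu(1+|\nu|^2)^s|g_\nu|^2\le r^2$. The radius $r>0$ is small enough that $|g|\le1$.

The *Hölder ball* consists of the functions whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by one. Those of top order have Hölder constant at most one, with exponent $s-\lceil s\rceil+1$.

Both classes satisfy Assumptions 2.1 and 2.3.

**Theorem 3.2 (Range of Minimax Rates).**

*(a) For any $Q$ and $\mathcal G$ satisfying Assumption 2.3, least squares over $[-B-1,B+1]\times\mathcal G$ estimates $\theta^{\rm LS}$ with error $O_P(\varepsilon_N)$ on $\mathcal P$.*

*(b) For the Sobolev ball and each $m$, some estimator of $\theta^{\rm LS}$ has error $O_P(\rho_N)$ on $\mathcal P(m)$, uniformly in $m$.*

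*(c) For the Hölder ball and every $\eta>0$, $\varepsilon_N^{1+\eta}$ is a lower rate for $\theta^{\rm LS}$ on $\mathcal P(1/2)$. For suitable $m_N$, it is also a lower rate on the laws in $\mathcal P(m_N)$ with $\sup|\ell_0|\le C\varepsilon_N$.*

Under Assumptions 2.1 and 2.3, the minimax exponent therefore lies between $1/(2+\gamma)$ and $2/(4+\gamma)$. With the law of $(D,X)$ known, both endpoints occur.

The first claim in (c) shows that the failure can occur in a completely randomized experiment. The second shows that the smoothness constraint alone can cause it, since the regression functions there are far inside the bound $|g|\le1$.

**Remark 3.2 (Scope).** The lower bounds concern uniform convergence and allow faster convergence at particular laws. Part (b) uses the law of $(D,X)$, which matches the setting of Theorem 3.1. We do not determine the Sobolev rate when that law is unknown.

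## 4. Inference in Partially Linear Models

Let $\mathcal G$ be convex and let $h\in(0,1]$. Both may depend on $N$. Define $\theta_h$ by (1.2). Let $g_\pm$ minimize over $\mathcal G$ the expectations of the two losses
$$
\Lambda_\pm(g)=\{Y-D\theta_h\pm hD-g(X)\}^2,
$$
and put
$$
\bar g=\frac{g_++g_-}{2},\qquad \bar m=\frac{g_+-g_-}{2h}. \tag{4.1}
$$
For the DML score $\psi(W;\theta,g,m)=\{Y-D\theta-g(X)\}\{D-m(X)\}$, a difference of squares gives
$$
\psi(W;\theta_h,\bar g,\bar m)=\frac{\Lambda_+(g_+)-\Lambda_-(g_-)}{4h}. \tag{4.2}
$$
By (1.2), this score has mean zero. Identity (4.2) also holds for any other pair of functions in place of $g_\pm$. The bias from estimating the nuisances is therefore a difference of two excess risks. This property takes the place of Neyman orthogonality.

**Definition 4.1 (Finite-Difference DML).** Split the sample into a fixed number $K\ge2$ of equal folds. For each fold, fit $\hat g_\pm\in\mathcal G$ on the other folds and form $(\hat g,\hat m)$ as in (4.1). Evaluating each observation at its out-of-fold fits, set
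$$
\hat J=\mathbb E_N[D(D-\hat m)],\qquad
\tilde\theta=\frac{\mathbb E_N[(Y-\hat g)(D-\hat m)]}{\hat J},\qquad
\hat\sigma^2=\frac{\mathbb E_N[\psi(W;\tilde\theta,\hat g,\hat m)^2]}{\hat J^2}.
$$

**Assumption 4.1 (Excess Risk).** For some $r_N\ge N^{-1/2}$ with $\sqrt N r_N^2/h\to0$, the fits satisfy
$$
\mathrm E\Lambda_\pm(\hat g_\pm)-\mathrm E\Lambda_\pm(g_\pm)=O_P(r_N^2),
$$
where the expectation is over a new observation.

This assumption compares each fit with the best member of the class. An algorithm can satisfy it at every law, whatever the true nuisance functions are.

**Theorem 4.1 (Inference without Correct Specification).**

*(a) The parameter $\theta_h$ exists, is unique, and satisfies $|\theta_h-\theta^{\rm LS}|\le h$. With $\Delta_\pm=\operatorname{dist}(g_0\pm hm_0,\mathcal G)$,*
$$
\frac{|\Delta_+^2-\Delta_-^2|}{4h}\le|\theta_h-\theta_0|\le\frac{4|\Delta_+^2-\Delta_-^2|}{3h}. \tag{4.3}
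$$

*(b) Suppose Assumption 4.1 holds. Let $\bar\psi$ denote the score in (4.2), and put $J=\mathrm E[D(D-\bar m)]$ and $\sigma^2=\mathrm E\bar\psi^2/J^2$. Then $J\ge3/16$ and*
$$
\tilde\theta-\theta_h=J^{-1}\mathbb E_N\bar\psi+o_P(N^{-1/2}).
$$
*For every $\underline\sigma>0$, $\sqrt N(\tilde\theta-\theta_h)/\hat\sigma\rightsquigarrow N(0,1)$ uniformly over $\{P\in\mathcal P:\sigma\ge\underline\sigma\}$.*

If $g_0\pm hm_0\in\mathcal G$, then $(\theta_h,\bar g,\bar m)=(\theta_0,g_0,m_0)$. In that case $\tilde\theta$ has the influence function of ordinary DML. Otherwise the interval covers $\theta_h$, whose distance from $\theta_0$ is quadratic in the approximation errors.

**Theorem 4.2 (Admissible Steps).**

*(a) Suppose Assumption 2.3 holds and $\sqrt N\varepsilon_N^2/h\to0$. Let $\hat R$ be the analogue of (1.1) on the training folds, and let $\check\theta$ solve $\hat R(\theta-h)=\hat R(\theta+h)$. Let $\hat g_\pm$ be the least squares fits of $Y-D\check\theta\pm hD$ over $\mathcal G$. Then Assumption 4.1 holds on all of $\mathcal P$ with $r_N=\varepsilon_N$.*

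*(b) For the Hölder ball, $h\in[\varepsilon_N,1]$ and every $\eta>0$, $\varepsilon_N^{2+\eta}/h$ is a lower rate for $\theta_h$ on $\mathcal P(1/2)$.*

Under Assumption 2.3 every fixed step is admissible. The step may also shrink, provided $h\gg N^{-(2-\gamma)/(4+2\gamma)}$. By (b), no estimator allows a better exponent for all such classes.

## 5. Inference on Treatment Effects in the Interactive Model

Let $\mu_0(D,X)=\mathrm E[Y\mid D,X]$. Under unconfoundedness, the average treatment effect is
$$
\tau_0=\mathrm E[\mu_0(1,X)-\mu_0(0,X)]=\langle\alpha_0,\mu_0\rangle,\qquad
\alpha_0=\frac{D}{m_0(X)}-\frac{1-D}{1-m_0(X)}.
$$
For convex $\mathcal G$, let $\mathcal G^2$ contain the functions $g(d,x)$ with $g(0,\cdot),g(1,\cdot)\in\mathcal G$. Redefine the losses as
$$
\Lambda_\pm(g)=\{Y-g(D,X)\}^2\mp2h\{g(1,X)-g(0,X)\}.
$$
Let $g_\pm$ minimize their expectations over $\mathcal G^2$, and put $\bar g=(g_++g_-)/2$ and $\bar\alpha=(g_+-g_-)/(2h)$. Then
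$$
\frac{\Lambda_-(g_-)-\Lambda_+(g_+)}{4h}=\bar g(1,X)-\bar g(0,X)+\bar\alpha(D,X)\{Y-\bar g(D,X)\}, \tag{5.1}
$$
which is the usual doubly robust form. Let $\tau_h$ and $\sigma^2$ be the mean and variance of (5.1). Let $\tilde\tau$ and $\hat\sigma^2$ be their cross-fitted sample versions.

**Theorem 5.1 (Average Treatment Effect).** *With $\Delta_\pm=\operatorname{dist}(\mu_0\pm h\alpha_0,\mathcal G^2)$,*
$$
\tau_h=\tau_0+(\Delta_-^2-\Delta_+^2)/(4h).
$$
*If Assumption 4.1 holds for these losses, then $\sqrt N(\tilde\tau-\tau_h)/\hat\sigma\rightsquigarrow N(0,1)$ uniformly over $\{P\in\mathcal P:\sigma\ge\underline\sigma\}$. Under Assumption 2.3, empirical minimization satisfies Assumption 4.1 on all of $\mathcal P$ whenever $\sqrt N\varepsilon_N^2/h\to0$.*

## Appendix: Proofs of Results

For $|F|\le B$, let $P_{m,F}\in\mathcal P(m)$ be the law under which, given $X$, the outcome $Y\in\{-B,B\}$ has mean $F(X)$ and is independent of $D$. Under this law $\theta_0=0$ and $g_0=\ell_0=F$. For $|f|\le1$,
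$$
\frac{dP_{m,f+Z}}{dP_{m,f}}=1+Z(X)e,\qquad e=\frac{Y-f(X)}{B^2-f(X)^2}. \tag{A.1}
$$
Under $P_{m,f}$ and given $(D,X)$, the variable $e$ has mean zero and variance $\omega(X)=1/\{B^2-f(X)^2\}\le1$.

### A.1. Useful Lemmas

**Lemma A.1 (The Profile Criterion).** *Let $\mathcal G$ be convex and $v=\mathrm EV^2\ge3/16$. Then*
$$
R(\theta)=\mathrm{const}+v(\theta-\theta_0)^2+\operatorname{dist}^2\{g_0-(\theta-\theta_0)m_0,\ \mathcal G\}. \tag{A.2}
$$
*The difference quotients of $R'$ lie in $[2v,2]$. Moreover, $|\theta^{\rm LS}|\le B+1$ and*
$$
|\theta^{\rm LS}-\theta_0|\ge|\langle m_0,g_0-\Pi g_0\rangle|. \tag{A.3}
$$

**Proof.** Write $Y-D\theta-g$ as the orthogonal sum of $Y-\ell_0-\theta V$ and $\ell_0-\theta m_0-g$. This gives (A.2).

Squared distance to a closed convex set has gradient $2(I-\Pi)$, and $I-\Pi$ is monotone and nonexpansive. Since $v+\|m_0\|^2=\mathrm ED^2\le1$, the bounds on the difference quotients follow. Then (A.3) follows from $R'(\theta_0)=-2\langle m_0,g_0-\Pi g_0\rangle$.

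Finally, if $g^*$ is the optimal nuisance, then $\theta^{\rm LS}=\mathrm E[Y-g^*(X)\mid D=1]$, which is at most $B+1$ in absolute value. ∎

**Lemma A.2 (A Sub-Gaussian Prior on Any Large Set).** *Let $z_1,\dots,z_n$, $n\ge2$, have norm at most $r$ in a Hilbert space, and put $\nu=4r^2/\log n$. There are probabilities $\pi_i\le n^{-1/2}$ such that, if $z$ is drawn with these probabilities,*
$$
\mathrm E\exp\langle u,z-\mathrm Ez\rangle\le\exp(\nu\|u\|^2/2)\quad\text{for all }u.
$$

**Proof.** Let $\Phi(\lambda)=\log\sum_i\exp\langle\lambda,z_i\rangle$. The function $\Phi(\lambda)-\nu\|\lambda\|^2/2$ has a global maximizer $\lambda$ in the span of the $z_i$. Put $\pi_i=\exp\{\langle\lambda,z_i\rangle-\Phi(\lambda)\}$.

The first-order condition is $\mathrm Ez=\nu\lambda$. Global maximality therefore gives
$$
\Phi(\lambda+u)-\Phi(\lambda)\le\langle u,\mathrm Ez\rangle+\nu\|u\|^2/2,
$$
which is the stated inequality. Also $\|\lambda\|\le r/\nu$, so $\pi_i\le n^{-1}\exp(2r^2/\nu)=n^{-1/2}$. ∎

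**Lemma A.3 (Two Priors).** *Suppose $\vartheta=0$ under one prior and $|\vartheta|\ge2r$ with probability at least $b$ under another. Let $\mathrm{TV}$ be the total variation distance between the two marginal laws of the sample. Then every estimator satisfies $\sup_P\mathrm P_P(|\hat\theta-\vartheta|\ge r)\ge(b-\mathrm{TV})/2$.*

**Proof.** Call the supremum $\alpha$. The event $\{|\hat\theta|\ge r\}$ has probability at most $\alpha$ under the first marginal and at least $b-\alpha$ under the second. ∎

We combine this lemma with an elementary fact. A variable in $[0,Cr]$ with mean at least $cr$ is at least $cr/2$ with probability at least $c/(2C)$.

**Lemma A.4 (Localization).** *Suppose Assumption 2.3 holds, and let $\Lambda_{\theta,g}=\{Y-D\theta-g(X)\}^2$. Fix $\zeta>0$, a bounded interval $\Theta$, and a point $(\theta_1,g_1)\in\Theta\times\mathcal G$ that may depend on $P$ and $N$. Uniformly over $\Theta\times\mathcal G$,*
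$$
|(\mathbb E_N-\mathrm E)(\Lambda_{\theta,g}-\Lambda_{\theta_1,g_1})|\le\zeta\{|\theta-\theta_1|^2+\|g-g_1\|^2\}+O_P(\varepsilon_N^2).
$$

**Proof.** We use Lemma 3.4.2 of van der Vaart and Wellner (1996). For a uniformly bounded class with $L^2$ radius $r$ and bracketing integral $\mathcal J(r)$, it bounds the expected supremum of $|\mathbb E_N-\mathrm E|$ by
$$
CN^{-1/2}\mathcal J(r)\{1+\mathcal J(r)/(r^2\sqrt N)\}.
$$
The loss is bounded and Lipschitz in $(\theta,g(X))$. On the ball of radius $r\ge\varepsilon_N$ around $(\theta_1,g_1)$, this bound is therefore $CN^{-1/2}r^{1-\gamma/2}$.

Apply Markov's inequality at $r=2^iA\varepsilon_N$ for $i\ge0$, and sum. The claimed inequality with remainder $\zeta A^2\varepsilon_N^2$ then fails with probability at most $C/(\zeta A^{1+\gamma/2})$, for any $A\ge1$. ∎

### A.2. Proof of Theorem 3.1

For $\theta^{\rm DML}$, let $TF$ be the value of $\ell^*$ under $P_{m,F}$. It does not depend on $m$, and $m^*$ does not depend on $F$. For $\theta^{\rm LS}$, put $T=\Pi$, $\kappa=1$ and $m^*=0$.

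In both cases $\|TF-g\|\le\kappa\|F-g\|$ for $g\in\mathcal G$, and
$$
|\vartheta(P_{m,F})|\ge|\langle m-m^*,F-TF\rangle|,\qquad \vartheta(P_{m,F})=0\ \text{ if }F\in\mathcal G. \tag{A.4}
$$
For $\theta^{\rm LS}$ this follows from Lemma A.1. For $\theta^{\rm DML}$, the inner product is the numerator, and the denominator is at most one.

Let $\epsilon$ be small and $k=\epsilon^{-\gamma}$. No constant below depends on $\epsilon$.

**Step 1.** We construct a local packing and a propensity score for each of its points.

Choose $A\ge1$ with $a^{-1}A^{-\gamma}\le a/2$. A maximal $\epsilon$-separated subset of $\mathcal G$ in $L^1$ has at least $e^{ak}$ points. The class is covered by at most $e^{ak/2}$ balls of $L^2$ radius $A\epsilon$. One such ball, with center $g_c$, therefore contains at least $e^{ak/2}$ of the points.

For each such point $f$, put $t=A^2\epsilon$ and
$$
w_f=\max[-1,\min\{1,(f-g_c)/t\}],\qquad m_f=\tfrac12+\tfrac14w_f,\qquad u_f=m_f-m_f^*.
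$$
Since $(|x|-t)_+\le x^2/(4t)$, we have $\|f-g_c-tw_f\|_1\le\epsilon/4$. Distinct points thus satisfy $t\|w_f-w_{f'}\|_1\ge\epsilon/2$. Truncation is monotone and $1$-Lipschitz, so
$$
\langle w_f-w_{f'},f-f'\rangle\ge t\|w_f-w_{f'}\|^2\ge\epsilon/(4A^2).
$$

Partition the class containing the functions $m_f^*$ into finitely many sets of diameter at most $1/(64A^3)$. Keep the points $f$ corresponding to the most populated set. For small $\epsilon$, this leaves a set $\mathcal S$ with $\log|\mathcal S|\ge ak/4$. For distinct $f,f'\in\mathcal S$,
$$
\langle u_f-u_{f'},f-f'\rangle\ge\frac{\epsilon}{16A^2}-\frac{2A\epsilon}{64A^3}=b\epsilon,\qquad b:=\frac1{32A^2}. \tag{A.5}
$$

**Step 2.** We choose the prior. Apply Lemma A.2 to the points
$$
z_f=\big((f-g_c)/(A\epsilon),\ u_f\big)\in L^2\oplus L^2,\qquad f\in\mathcal S.
$$
Their norms are at most $\sqrt2$, so $\nu\le C/k$. Let $f_0,f_1,\dots,f_L$ be independent draws from the resulting distribution, with mean $\bar f$. The integer $L$ is chosen in Step 3. Put
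$$
Z=\sum_{i=2}^L(f_i-\bar f),\qquad F=f_1+Z,\qquad U_i=u_{f_i}-\mathrm Eu_{f_i},\qquad U=\sum_{i=1}^LU_i .
$$
For small $\epsilon$ we have $\mathrm P(f_0\ne f_1)\ge1/2$. Independence and (A.5) give
$$
\mathrm E\langle U_1,F\rangle=\tfrac12\mathrm E\langle u_{f_1}-u_{f_0},f_1-f_0\rangle\ge b\epsilon/4. \tag{A.6}
$$

**Step 3.** We show that $TF$ loses this correlation. Constants in this step do not depend on $L$.

The function $F$ is symmetric in $f_1,\dots,f_L$, and $\mathrm EU_1=0$. Hence
$$
\mathrm E\langle U_1,TF\rangle=L^{-1}\mathrm E\langle U,TF-\bar f\rangle .
$$
Let $\mathcal N$ be a minimal $L^2$ net of $\mathcal G$ of radius $\delta=L^{1/4}\epsilon$, so that $\log|\mathcal N|\le a^{-1}L^{-\gamma/4}k$. With the convention $0/0=0$, put
$$
M=\max_{g\in\mathcal N}\frac{|\langle U,g-\bar f\rangle|}{\|g-\bar f\|}.
$$
Approximating $TF\in\mathcal G$ by a point of the net gives
$$
\langle U,TF-\bar f\rangle\le\delta\|U\|+M(\|TF-\bar f\|+\delta).
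$$

Each unit projection of $U$ is sub-Gaussian with variance proxy $L\nu$. Once $k\ge L^{\gamma/4}$, it follows that
$$
\mathrm EM^2\le CL\nu(1+\log|\mathcal N|)\le CL^{1-\gamma/4}.
$$
Also $\mathrm E\|U\|^2\le L$, $\mathrm E\|Z\|^2\le LA^2\epsilon^2$, and $\|TF-\bar f\|\le\kappa\|Z\|+2A\epsilon$. The Cauchy–Schwarz inequality yields
$$
\mathrm E\langle U_1,TF\rangle\le C\epsilon\,(L^{-1/4}+L^{-\gamma/8}).
$$
Fix $L$, depending only on $(a,\gamma,\kappa)$, so that the right side is at most $b\epsilon/8$. By (A.6) and the independence of $f_0$,
$$
\mathrm E\langle u_{f_1}-u_{f_0},F-TF\rangle=\mathrm E\langle U_1,F-TF\rangle\ge b\epsilon/8. \tag{A.7}
$$

**Step 4.** We fix the two hypotheses.

By (A.7), $\mathrm E|\langle u_{f_i},F-TF\rangle|\ge b\epsilon/16$ for $i=0$ or for $i=1$. Since $Z$ is independent of $(f_0,f_1)$, there are nonrandom $f,f'\in\mathcal S$ with
$$
\mathrm E|\langle u_{f'},f+Z-T(f+Z)\rangle|\ge b\epsilon/16 .
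$$
The variable inside the expectation is at most $(1+\kappa)\|Z\|\le C\epsilon$.

Put $m_N=m_{f'}$ and assume $B\ge2L$, which ensures $|f+Z|\le B$. By (A.4), $\vartheta(P_{m_N,f})=0$. On the other hand, $|\vartheta(P_{m_N,f+Z})|\ge c\epsilon$ with probability at least $c$.

**Step 5.** We show that the sample cannot distinguish the hypotheses.

Let $Z'$ be an independent copy of $Z$. By (A.1), the chi-square divergence of $\mathrm E P^N_{m_N,f+Z}$ from $P^N_{m_N,f}$ satisfies
$$
1+\chi^2=\mathrm E\{1+\langle Z,\omega Z'\rangle\}^N\le\mathrm E\exp\{N\langle Z,\omega Z'\rangle\}.
$$
The function $Z$ is sub-Gaussian with variance proxy $L\nu A^2\epsilon^2\le C\epsilon^2/k$, and $\|\omega Z'\|\le C\epsilon$. Conditioning on $Z'$ gives
$$
1+\chi^2\le\exp(CN^2\epsilon^{4+\gamma}).
$$
Take $\epsilon=c_0\rho_N$. For small $c_0$, the total variation distance is at most half the probability in Step 4. Lemma A.3 gives the lower rate. Every law used has $\operatorname{dist}(\ell_0,\mathcal G)\le\|Z\|\le C\rho_N$. ∎

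### A.3. Proof of Theorem 3.2

**Part (a).** Let $(\theta^{\rm LS},g^*)$ be the population minimizer. By convexity, the excess risk of $(\theta,g)$ is at least $\|D(\theta-\theta^{\rm LS})+g-g^*\|^2$. By overlap, this is at least $c\{|\theta-\theta^{\rm LS}|^2+\|g-g^*\|^2\}$. Apply Lemma A.4 with $\zeta=c/2$ at the empirical minimizer.

**Part (b), Step 1.** We reduce the problem to a projection onto a known ellipsoid.

Work in $L^2$ of the known law of $(D,X)$. Let $\Gamma$ be the orthogonal projection onto the complement of $D$. For functions of $X$,
$$
\|\Gamma g\|^2=\|g\|^2-\langle m,g\rangle^2/\mathrm Em\ge\|g\|^2/4 .
$$
Hence $\langle m,g\rangle=\langle u,\Gamma g\rangle$ for a known $u$ with $\|u\|\le2$. The singular value decomposition gives
$$
\Gamma\mathcal G=\Big\{\sum_jx_je_j:\ \sum_ja_jx_j^2\le1\Big\},\qquad a_j\ge cj^{2/\gamma},
$$
with known orthonormal $e_j$.

Let $\mu_0=\mathrm E[Y\mid D,X]$, and let $x^*$ be its projection onto $\Gamma\mathcal G$. Minimizing (1.1) over $\theta$ first shows that $x^*=\Gamma g^*$. Therefore
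$$
\theta^{\rm LS}=\{\mathrm E[DY]-\langle u,x^*\rangle\}/\mathrm Em,
$$
and it suffices to estimate $\langle u,x^*\rangle$.

**Step 2.** We describe the Lagrange multiplier. Write $\rho=\rho_N$, $y_j=\langle\mu_0,e_j\rangle$ and $s_j(\lambda)=(1+\lambda a_j)^{-1}$. Define
$$
x_\lambda=\sum_js_j(\lambda)y_je_j,\qquad G(\lambda)=\sum_js_j(\lambda)y_j^2+\lambda .
$$
We have $x^*=x_{\lambda^*}$, where either $\lambda^*=0$ or the constraint binds. Since $\sum_j a_js_j^2y_j^2\le B^2/(4\lambda)$, it follows that $\lambda^*\le B^2/4$.

For $\lambda>0$, $G(\lambda)$ is the maximum of
$$
2\langle\mu_0,x\rangle-\|x\|^2-\lambda\Big(\sum_j a_jx_j^2-1\Big),
$$
attained at $x_\lambda$. Evaluating this strongly concave function at $x^*$ gives
$$
G(\lambda)\ge G(\lambda^*)+\|x_\lambda-x^*\|^2.
$$
Also $G(\lambda)\le G(\lambda^*)+\lambda-\lambda^*$ for $\lambda\ge\lambda^*$.

Let $\mathcal D=\{\rho^2,2\rho^2,\dots\}\cap[0,B^2]$, and let $\lambda_0$ be its first point at or above $\lambda^*$. Put $\delta_\lambda=x_\lambda-x_{\lambda_0}$. The last two inequalities imply
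$$
\|x_{\lambda_0}-x^*\|\le\rho,\qquad G(\lambda)-G(\lambda_0)\ge\tfrac12\|\delta_\lambda\|^2-2\rho^2. \tag{A.8}
$$

**Step 3.** We estimate the multiplier. Split the sample into three equal parts. Let $\hat y_j^{(i)}=y_j+\xi_j^{(i)}$ be the average of $Ye_j$ in part $i$. The linear form $\xi^{(i)}(x)=\sum_jx_j\xi_j^{(i)}$ has variance at most $C\|x\|^2/N$. Let $\hat\lambda$ minimize over $\mathcal D$ the function
$$
\sum_js_j(\lambda)\hat y_j^{(1)}\hat y_j^{(2)}+\lambda
=G(\lambda)+\xi^{(1)}(x_\lambda)+\xi^{(2)}(x_\lambda)+\sum_js_j(\lambda)\xi_j^{(1)}\xi_j^{(2)} .
$$
The series converges absolutely almost surely, because $\gamma<2$.

For the last term, use $|s_j'|\le s_j/\lambda$ and $\sum_js_j^2\le C\lambda^{-\gamma/2}$. By independence of the two parts, its derivative has standard deviation at most $CN^{-1}\lambda^{-1-\gamma/4}$. The term vanishes as $\lambda\to\infty$. Integrating over $[\rho^2,\infty)$ bounds its expected supremum by $CN^{-1}\rho^{-\gamma/2}=C\rho^2$.

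For the linear terms, note that every coordinate of $x_\lambda$ is monotone in $\lambda$. Squared distances along this path are therefore superadditive, and $\{\lambda\in\mathcal D:\|\delta_\lambda\|\le r\}$ is an interval of the grid.

On either side of $\lambda_0$, each $\delta_\lambda$ in this interval is a sum of at most one increment from each of $O(\log N)$ dyadic partitions. Within each partition, the squared norms of the increments sum to at most $r^2$. This is the Rademacher–Menshov argument, and it gives
$$
\mathrm E\max_{\|\delta_\lambda\|\le r}|\xi^{(i)}(\delta_\lambda)|\le Cr\log N/\sqrt N .
$$
Summing over the shells $r=\rho,2\rho,4\rho,\dots$,
$$
\mathrm E\max_{\lambda\in\mathcal D}\frac{|\xi^{(i)}(\delta_\lambda)|}{\|\delta_\lambda\|^2+\rho^2}\le\frac{C\log N}{\sqrt N\rho}\to0 .
$$

With (A.8), these bounds give $\|x_{\hat\lambda}-x^*\|=O_P(\rho)$. Given the first two parts, $\sum_js_j(\hat\lambda)\langle u,e_j\rangle\hat y_j^{(3)}$ has mean $\langle u,x_{\hat\lambda}\rangle$ and variance $O(1/N)$. This proves (b).

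**Part (c), Step 1.** We construct two indistinguishable priors. We may assume $\eta<1$.

Partition the cube into $k\asymp N^{(1+\eta)p/(2s+p)}$ equal cubes. Let $\phi\ne0$ be smooth and compactly supported in the open unit cube, with $|\phi|\le1$. Let $\phi_j$ be its copy rescaled to cube $j$. Put
$$
t=c_0k^{-s/p}\asymp\varepsilon_N^{1+\eta},
$$
with $c_0$ small enough that $t\sum_jy_j\phi_j\in\mathcal G$ whenever all $|y_j|\le2$.

Fix integers $q\ge2/\eta$ and $I\ge1$. Let $\pi_0$ be uniform on $[-1,0]$. Let $\varphi$ be the polynomial of degree at most $q$ with
$$
\int_{-1}^0x^r\varphi(x)\,dx=\sum_{i=1}^I(2i)^r,\qquad r=0,\dots,q.
$$
Let $\pi_1$ have mass $b$ at each of $2,4,\dots,2I$ and density $1-b\varphi$ on $[-1,0]$. For small $b>0$, this is a probability distribution with the same first $q$ moments as $\pi_0$.

Fix $m$ and a function $f$ with $|f|\le1$. Consider $P_{m,F}$ with $F=f+t\sum_jx_j\phi_j$, where the $x_j$ are drawn independently from $\pi_0$ or from $\pi_1$.

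Condition on all $(D_i,X_i)$. With probability tending to one, each cube contains at most $2N/k$ observations. By (A.1), the likelihood ratio in cube $j$ is $\prod_i\{1+tx_j\phi_j(X_i)e_i\}$. Expand this product into orthogonal terms. The terms of degree at most $q$ have the same average under both priors. The two averaged likelihood ratios thus have squared $L^2$ distance at most
$$
\sum_{r>q}\frac{4(8I^2t^2N/k)^r}{r!}\le CN^{-\eta(q+1)} .
$$
The cubes are conditionally independent. The total variation distance between the two marginals is therefore at most $o(1)+CkN^{-\eta(q+1)/2}=o(1)$.

**Step 2.** For the first claim take $m=1/2$, $f=1$, $I=1$ and $\phi\ge0$.

Under $\pi_0$ we have $F\in\mathcal G$, so $\theta^{\rm LS}=0$. Under $\pi_1$, the function $\min(F,1)=1+t\sum_j\min(x_j,0)\phi_j$ lies in $\mathcal G$. It is the closest function to $F$ that is bounded above by one, so it equals $\Pi F$. By (A.3) and the law of large numbers,
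$$
|\theta^{\rm LS}|\ge\frac t{2k}\sum_j(x_j)_+\int\phi\ \ge\ ct
$$
with probability tending to one. Apply Lemma A.3.

**Step 3.** For the second claim take $\phi$ orthogonal to all polynomials of degree at most $s$. Taylor's theorem gives $|\langle\phi_j,g\rangle|\le C_1t\|\phi_j\|^2$ for all $g\in\mathcal G$. Choose $I\ge C_1+1$.

Let $\sigma_j$ be independent fair signs, and put $w=\sum_j\sigma_j\phi_j$ and $f=tw$. Under $\pi_0$ we again have $F\in\mathcal G$.

View $\langle\phi_j,F-\Pi F\rangle$ as a function $r_j(y)$ of $y=x_j+\sigma_j$, with the other coordinates fixed. It is nondecreasing, because the map $F\mapsto F-\Pi F$ is monotone. It differs from $ty\|\phi_j\|^2$ by at most $C_1t\|\phi_j\|^2$. Under $\pi_1$, keeping only the atoms and telescoping gives
$$
\mathrm E[\sigma_jr_j]=\tfrac12\mathrm E\{r_j(x_j+1)-r_j(x_j-1)\}\ge\tfrac b2\mathrm E\{r_j(2I+1)-r_j(1)\}\ge bt\|\phi_j\|^2 .
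$$

Summing over $j$, some fixed choice of signs has $\mathrm E\langle w,F-\Pi F\rangle\ge ct$. One of the two propensity scores $m_N=1/2\pm w/4$ then satisfies $\mathrm E|\langle m_N,F-\Pi F\rangle|\ge ct$. Also $\|F-\Pi F\|\le\sup|F|\le Ct$. Conclude by (A.3) and Lemma A.3. ∎

### A.4. Proof of Theorem 4.1

**Part (a).** Put $\Psi(\theta)=\{R(\theta-h)-R(\theta+h)\}/(4h)$. By Lemma A.1, $-1\le\Psi'\le-3/16$. Hence $\Psi$ has a unique zero $\theta_h$. By convexity, the minimizer of $R$ lies between $\theta_h-h$ and $\theta_h+h$. By (A.2), $\Psi(\theta_0)=(\Delta_+^2-\Delta_-^2)/(4h)$. This gives (4.3).

**Part (b), Step 1.** We bound the population score. We have $g_\pm=\Pi(\ell_0-\theta_hm_0\pm hm_0)$. Since $\Pi$ is nonexpansive, $\|\bar m\|\le\|m_0\|$. Therefore
$$
J=\mathrm ED^2-\langle m_0,\bar m\rangle\ge\mathrm EV^2\ge3/16 .
$$
Since $|\theta_h|\le B+2$, we also have $\mathrm E\bar\psi^2\le C$ and $|\bar\psi|\le C/h$. Assumption 4.1 implies $r_N/h\to0$ and $h\sqrt N\to\infty$.

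**Step 2.** We bound the effect of the fits. Fix a fold and condition on its training data.

By convexity, each excess risk is at least $\|\hat g_\pm-g_\pm\|^2$, so these norms are $O_P(r_N)$. By (4.2), the difference $\psi(W;\theta_h,\hat g,\hat m)-\bar\psi$ has mean $O_P(r_N^2/h)$ and $L^2$ norm $O_P(r_N/h)$. By Chebyshev's inequality, its average over the fold is
$$
O_P\{r_N^2/h+r_N/(h\sqrt N)\}=o_P(N^{-1/2}).
$$
Similarly $\|\hat m-\bar m\|=O_P(r_N/h)$, so $\hat J=J+o_P(1)$. The expansion now follows from $\tilde\theta-\theta_h=\hat J^{-1}\mathbb E_N\psi(W;\theta_h,\hat g,\hat m)$.

**Step 3.** We obtain the normal limit. Since $\mathrm E|\bar\psi|^3\le C/h$, the Berry–Esseen theorem gives a uniform normal approximation with error $O\{1/(h\sqrt N)\}$.

By Step 2 and Markov's inequality, $\psi(W;\tilde\theta,\hat g,\hat m)-\bar\psi$ has empirical $L^2$ norm $o_P(1)$. Finally, $\mathbb E_N\bar\psi^2$ has variance at most $C/(Nh^2)\to0$. Hence $\hat\sigma^2=\sigma^2+o_P(1)$. ∎

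### A.5. Proof of Theorem 4.2

**Part (a).** Averages here are over the training sample, whose size is proportional to $N$. Let $(\theta_1,g_1)=(\theta_h\mp h,g_\pm)$, and put
$$
\mathcal E(g)=\mathrm E(\Lambda_{\theta_1,g}-\Lambda_{\theta_1,g_1})\ge\|g-g_1\|^2 .
$$
A direct expansion gives $\mathrm E(\Lambda_{\theta_1+t,g}-\Lambda_{\theta_1+t,g_1})=\mathcal E(g)+2t\langle m_0,g-g_1\rangle$. Apply Lemma A.4 twice with $\zeta=1/4$. Uniformly over $g\in\mathcal G$ and $|t|\le\varepsilon_N$,
$$
\mathbb E_N(\Lambda_{\theta_1+t,g}-\Lambda_{\theta_1+t,g_1})\ge\tfrac12\mathcal E(g)-O_P(\varepsilon_N^2).
$$

This has two consequences, both uniform in $|t|\le\varepsilon_N$. First, the least squares fit at $\theta_1+t$ has $\mathcal E=O_P(\varepsilon_N^2)$. Second, $\hat R(\theta_1+t)=\mathbb E_N\Lambda_{\theta_1+t,g_1}+O_P(\varepsilon_N^2)$. The second gives
$$
\begin{aligned}
\frac{\hat R(\theta_h+t-h)-\hat R(\theta_h+t+h)}{4h}
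&=\mathbb E_N\psi(W;\theta_h+t,\bar g,\bar m)+O_P(\varepsilon_N^2/h)\\
&=-t\{J+o_P(1)\}+O_P(N^{-1/2}).
\end{aligned}
$$

The left side is continuous and nonincreasing in $t$, because $\hat R$ is convex. With probability tending to one, it is positive at $-\varepsilon_N$ and negative at $\varepsilon_N$. On that event a root $\check\theta$ exists, and every root lies within $\varepsilon_N$ of $\theta_h$. The first consequence then gives Assumption 4.1.

**Part (b).** Use the priors from the proof of Theorem 3.2(c), with $m=1/2$, $f=1-h/2$, $I=1$ and $\phi\ge0$. For large $N$ we have $2t\le h$.

Under both priors $F-hm\in\mathcal G$, so $\Delta_-=0$. As in Step 2 of that proof,
$$
\Delta_+^2=t^2k^{-1}\sum_j(x_j)_+^2\int\phi^2 .
$$
By (4.3), $\theta_h=0$ under $\pi_0$. Under $\pi_1$, $|\theta_h|\ge ct^2/h$ with probability tending to one. Since $t^2\asymp\varepsilon_N^{2+2\eta}$ and $\eta$ is arbitrary, Lemma A.3 completes the proof. ∎

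### A.6. Proof of Theorem 5.1

Completing the square gives
$$
\mathrm E\Lambda_\pm(g)=\mathrm E(Y-\mu_0)^2-h^2\|\alpha_0\|^2\mp2h\tau_0+\|\mu_0\pm h\alpha_0-g\|^2 .
$$
Minimizing and subtracting gives the formula for $\tau_h$.

The same display shows that $g_\pm$ is the projection of $\mu_0\pm h\alpha_0$ onto $\mathcal G^2$. Hence $\|\bar\alpha\|\le\|\alpha_0\|\le4$, and each excess risk dominates the squared distance to $g_\pm$. The variable in (5.1) therefore has bounded variance and is bounded by $C/h$.

By overlap, $\|g(d,\cdot)\|\le2\|g\|$ for $d=0,1$. Replacing $g_\pm$ by $\hat g_\pm$ in (5.1) thus changes it by a term with conditional mean $O_P(r_N^2/h)$ and $L^2$ norm $O_P(r_N/h)$. Steps 2 and 3 of the proof of Theorem 4.1 now apply with $J=\hat J=1$.

Finally, the losses are bounded and Lipschitz in $(g(0,X),g(1,X))$. The proof of Lemma A.4 therefore gives, uniformly over $\mathcal G^2$,
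$$
|(\mathbb E_N-\mathrm E)\{\Lambda_\pm(g)-\Lambda_\pm(g_\pm)\}|\le\tfrac12\|g-g_\pm\|^2+O_P(\varepsilon_N^2).
$$
It follows that the empirical minimizers have excess risk $O_P(\varepsilon_N^2)$. ∎
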